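\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sde}{\textsc{sde}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Paragraph}[1]{\paragraph{\sffamily\textbf{#1}}}

\title{One-Sided Samples of Polynomial Size\\ for Smoothed and Binary Convex Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-sided $\eps$-sample of a finite set $P\subset\R^d$ is a multiset $Q\subset\R^d$ that underestimates the fraction of $P$ in any convex set by at most $\eps$. Such a $Q$ serves all smoothed convex ranges at once, whatever their kernel or width. The only previous size bound we know of, due to Bukh and Nivasch, is a tower of exponentials whose height grows with $d$. We show that $(1/\eps)^{O(d\log^2(2d))}$ points suffice for $\eps\le1/2$, and that $(1/\eps)^{\Omega(d)}$ points can be necessary when $\eps$ is below an absolute constant. If $P$ lies in the unit ball and the convex sets may be expanded by a margin $w\le 1$, then $(1/\eps)^{O(1/w^2)}$ points suffice in every dimension. This exponent has the optimal order for small $\eps$ and $w$ and large $d$.
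\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how small a summary of a point set can be if it must account for the mass of every convex range, smoothed or not. Phillips and Zheng~\cite{PZ15} introduced smoothed range spaces and three ways to summarize them. A sample preserves the mass of each range, and a net has one witness in each heavy range. Between these they placed the $(\eps,\tau)$-hitting set, in which each range of mass $\eps$ keeps mass $\tau$. The following scenarios call for this middle notion, with $\tau$ close to $\eps$.

\begin{itemize}
\item[(S1)] A summary of spatial data is used to screen regions for events. A false alarm can be dismissed by consulting the full data, but a missed event is lost. Events may have any convex shape. How large must the summary be so that no event looks much smaller than it is?
\item[(S2)] The summary must be built before the noise model is chosen, and the spread of the data may be enormous. Can one summary serve every kernel and every width?
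\item[(S3)] The data consists of normalized feature vectors of very high dimension, and boundaries matter only up to a small margin. Can the size be independent of the dimension?
\end{itemize}

The usual sampling theory does not apply, since convex sets have infinite VC-dimension. The matching-based samples of~\cite{PZ15} are universal across kernels, but they are analyzed for boundaries of bounded degree, and their size grows with the ratio of the spread of the data to the width. In fact no small \emph{subset} of the data can solve (S1). If $P$ is in convex position and $Q\subset P$, then $\conv(P\setminus Q)$ contains no point of $Q$.

We therefore let the summary use arbitrary points of $\R^d$, as weak $\eps$-nets do. Bukh and Nivasch~\cite{BN17} discovered that its size can then be bounded in terms of $\eps$ and $d$ alone, by a tower function. We show that the size is polynomial in $1/\eps$, and we nearly determine the exponent.

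\Paragraph{Main contributions.}
Below $0<\eps\le1/2$, and all hidden constants are absolute.
\begin{itemize}
\item[$\bullet$] Every finite $P\subset\R^d$ has a one-sided $\eps$-sample for convex sets of size $(1/\eps)^{O(d\log^2(2d))}$ (Theorem~\ref{thm:exact}). For constant $\eps$, size $2^{O(d)}$ suffices (Theorem~\ref{thm:const}).
\item[$\bullet$] If $P$ lies in the unit ball and a margin $0<w\le1$ is allowed, size $(1/\eps)^{O(1/w^2)}$ suffices in every dimension (Theorem~\ref{thm:margin}).
\item[$\bullet$] As a consequence, one multiset is a weak $(\eps,\tau)$-hitting set for all smoothed convex ranges. For fixed $d$ its size is polynomial in $1/(\eps-\tau)$, with no dependence on the kernel, the width or the spread of the data (Corollary~\ref{cor:hit}).
\item[$\bullet$] For $\eps$ and $w$ below absolute constants, we prove lower bounds of $(1/\eps)^{\Omega(d)}$ without a margin, and $(1/\eps)^{\Omega(1/w^2)}$ with margin $w$ when $d\ge\ln(1/\eps)/w^2$ (Theorems~\ref{thm:lbsphere} and~\ref{thm:lbcube}). For such $\eps,w$ and every $d$, we determine the logarithm of the optimal size up to powers of $\log(2d)$ (Corollary~\ref{cor:all}).
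\end{itemize}

\section{Definitions and Background}
\label{sec:background}

Throughout, $P$ is a finite multiset in $\R^d$, whose copies of a point are treated as distinct elements. The uniform distribution on $P$ is $\mu$, and $B$ is the closed Euclidean unit ball. For a distribution $\nu$ on $P$ and $A\subset P$, we write $\nu_A$ for $\nu$ conditioned on $A$. For a multiset $Q$, its size counts multiplicities and $Q(K)=|Q\cap K|/|Q|$.

A \emph{weak $\eps$-net} is a set $Q\subset\R^d$ that meets every convex $K$ with $P(K)\ge\eps$. Alon, B\'ar\'any, F\"uredi and Kleitman~\cite{ABFK92} constructed weak nets of size polynomial in $1/\eps$ for fixed $d$, and Rubin~\cite{Rub21} lowered the exponent to about $d-1/2$. Superlinear lower bounds are known~\cite{BMN11}; see also the recent~\cite{BBZ26}. Matou\v{s}ek~\cite{Mat02a} showed that $\exp(\Omega(\sqrt d))$ points can be needed for $\eps=1/50$.

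A \emph{one-sided $\eps$-approximant} is a multiset with $Q(K)\ge P(K)-\eps$ for every convex $K$. The construction of Bukh and Nivasch~\cite{BN17} combines a geometric Ramsey theorem with a regularity lemma for words, and the former is the source of the tower. They also show that the two-sided version has no bound independent of $|P|$. We are not aware of a later improvement.

\subsection{Smoothed Ranges and Margins}

A smoothed range~\cite{PZ15} is a function $v:\R^d\to[0,1]$, with \emph{smoothed density estimate} $\sde_P(v)=\frac1{|P|}\sum_{p\in P}v(p)$. It is \emph{$\varsigma$-bounded} if it is $\varsigma$-Lipschitz. An \emph{$(\eps,\tau)$-hitting set} is a subset $Q\subset P$ such that $\sde_P(v)\ge\eps$ implies $\sde_Q(v)\ge\tau$. We call it \emph{weak} when $Q$ may be any multiset in $\R^d$.

A related relaxation asks only that a net come within a margin $w$ of each heavy set. For $P\subset B$, this gives weak nets for convex sets of size $(1/\eps)^{O(1/w^2)}$ in every dimension~\cite{ABMT20,HR24}. For halfspaces the optimal size is $\Theta(1/(\eps w^2))$~\cite{AHMW26}. These results promise a single witness near each heavy set, and say nothing about its mass.

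\section{New Definitions}
\label{sec:newdef}

\subsection{One-Sided $\eps$-Sample with a Margin}

A multiset $Q\subset\R^d$ is a \emph{one-sided $\eps$-sample of $P$ with margin $w\ge0$} if
\[
Q(K+wB)\ge P(K)-\eps\qquad\text{for every convex }K\subset\R^d.
\]
It suffices to check $K=\conv A$ for $A\subset P$. The case $w=0$ is the notion of Bukh and Nivasch. Whenever $w>0$ we assume $w\le1$ and $P\subset B$. Let $N(\eps,w,d)$ be the least $N$ such that every $P\subset B$ has such a sample of size at most $N$.

A \emph{smoothed convex range} is a function $v:\R^d\to[0,1]$ whose superlevel sets $\{v\ge s\}$ are all convex. For any non-increasing kernel profile and any width, this class contains the kernel itself, the smoothed halfspaces of~\cite{PZ15}, and the ranges obtained by smoothing the boundary of a convex body in the same way. It also contains the binary convex ranges.

\subsection{Smoothed Depth}

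Let $\phi_w(s)$ equal $1$ for $s\ge0$, equal $1+s/w$ for $-w<s<0$, and equal $0$ otherwise. For a unit vector $u$, the map $p\mapsto\phi_w(\langle u,p-y\rangle)$ is a smoothed halfspace for the triangle kernel, or a closed halfspace if $w=0$. The \emph{smoothed depth} of $y\in\R^d$ in a distribution $\pi$ on $P$ is
\[
\depth_w(y,\pi)=\inf_{|u|=1}\E_{p\sim\pi}\,\phi_w(\langle u,p-y\rangle).
\]
For $w=0$ this is Tukey depth. If $y$ is farther than $w$ from $\conv A$, then some $u$ has $\langle u,p-y\rangle<-w$ for all $p\in A$. Hence
\begin{equation}\label{eq:depth}
\depth_w(y,\mu_A)>0\quad\Longrightarrow\quad y\in\conv A+wB.
\end{equation}

\section{Linking and Properties of One-Sided $\eps$-Samples}
\label{sec:link}

We first note that the linking argument of~\cite{JKPV11,PZ15} works for one-sided error.

\begin{lemma}\label{lem:link}
Let $Q$ be a one-sided $\eps$-sample of $P$ with margin $w$, and let $v$ be a smoothed convex range. If $w=0$, then $\sde_Q(v)\ge\sde_P(v)-\eps$. If $v$ is $\varsigma$-bounded, then $\sde_Q(v)\ge\sde_P(v)-\eps-\varsigma w$.
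\end{lemma}
\begin{proof}
Let $K_s=\{v\ge s\}$. Put $r=0$ in the first case and $r=\varsigma w$ in the second, so that $K_{s+r}+wB\subset K_s$. Then
\[
\sde_Q(v)=\int_0^1Q(K_s)\,ds\ge\int_0^1P(K_{s+r})\,ds-\eps\ge\sde_P(v)-r-\eps.\qedhere
\]
\end{proof}

\subsection{From a Single Random Point to a Sample}

A random point of $P$ lies in each $\conv A$ with probability at least $\mu(A)$. Repeating this experiment does not give a small sample, because there are too many sets $A$. The next lemma shows that repetition does work if the random point lies \emph{deep} in $A$. The counting step is in the spirit of the greedy argument for weak nets~\cite{ABFK92}.

\begin{lemma}\label{lem:round}
Let $\Delta=d$ if $w=0$, and $\Delta=1/w^2$ if $w>0$. Let $0<\eps\le1/2$ and $0<\delta\le 1$. Suppose a random point $Y\in\R^d$ satisfies
\[
\Pr[\depth_w(Y,\mu_A)\ge\delta]\ge\mu(A)-\eps/2\qquad\text{for every nonempty }A\subset P.
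\]
Then $O(\Delta\delta^{-2}\eps^{-2}\ln(1/\eps))$ independent copies of $Y$ form a one-sided $\eps$-sample with margin $w$, with probability at least $1/2$.
\end{lemma}
\begin{proof}
Define the distance between two distributions on $P$ as the supremum of the difference of their expectations over the functions $p\mapsto\phi_w(\langle u,p\rangle-s)$, with $|u|=1$ and $s\in\R$. The empirical distribution of $n$ independent draws has expected distance $O(\sqrt{\Delta/n})$ from its source. For $w=0$ this is the sampling theorem for halfspaces~\cite{VC71,LLS01}. For $w>0$ only $s\in[-1,2]$ matters. These affine functions have Rademacher complexity at most $3/\sqrt n$ on $B$, and $\phi_w$ is $(1/w)$-Lipschitz, so symmetrization and contraction give the bound~\cite{BM02}. Fix $n=O(\Delta/\delta^2)$ so that the distance is at most $\delta/4$ with probability at least $1/2$.

Scan the sets $A$ with $\mu(A)\ge\eps$ in order of decreasing size. Keep $A$ if $\mu_A$ is at distance more than $\delta/2$ from $\mu_{A'}$ for each $A'$ kept earlier. Call the kept sets $A_1,\dots,A_M$. An $n$-tuple drawn from $\mu$ lies in $A_i$ and has empirical distribution within $\delta/4$ of $\mu_{A_i}$ with probability at least $\eps^n/2$. These $M$ events are disjoint, so $M\le2\eps^{-n}$.

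Let $Q$ consist of $\lceil2\eps^{-2}\ln(2M)\rceil$ independent copies of $Y$. By Hoeffding's inequality, with probability at least $1/2$ the following holds for all $i$: at least a $\mu(A_i)-\eps$ fraction of $Q$ has depth at least $\delta$ in $\mu_{A_i}$.

Now take any $A$ with $\mu(A)\ge\eps$; smaller sets impose no condition. Some $A_i$ has $\mu(A_i)\ge\mu(A)$ and $\mu_{A_i}$ within distance $\delta/2$ of $\mu_A$. Points of depth at least $\delta$ in $\mu_{A_i}$ have depth at least $\delta/2$ in $\mu_A$. By \eqref{eq:depth} they lie in $\conv A+wB$.
\end{proof}

\section{Localization by Noisy Tests}
\label{sec:local}

Before giving the constructions, we develop a general way to produce the random point $Y$. Imagine a hidden point drawn from $\mu$, about which we learn through a sequence of noisy tests. We stop at a random time and report a center of the posterior distribution. Whenever that center is not deep in $A$, the next test will say something about whether the hidden point is in $A$, and this cannot keep happening. The posteriors form a localization process in the sense of Eldan~\cite{Eld13} and Chen and Eldan~\cite{CE22}.

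A \emph{test} first draws a label $\omega$, independently of the hidden point $p\in P$. It then draws an outcome $z$ from a positive density $f_\omega(z\mid p)$, with respect to counting or Lebesgue measure. Each label has a \emph{cost} $c(\omega)$ such that
\[
f_\omega(z\mid p)\le e^{c(\omega)}f_\omega(z\mid p')\qquad\text{for all }z\text{ and all }p,p'\in P.
\]
For a distribution $\pi$ let $f_\omega(z\mid\pi)=\sum_p\pi(p)f_\omega(z\mid p)$. We measure how well the test distinguishes $\pi$ from $\nu$ by the squared Hellinger distance
\[
\gap(\pi,\nu)=1-\E_\omega\int\sqrt{f_\omega(z\mid\pi)f_\omega(z\mid\nu)}\,dz
=\tfrac12\E_\omega\int\Big(\sqrt{f_\omega(z\mid\pi)}-\sqrt{f_\omega(z\mid\nu)}\Big)^2dz.
\]

For $m>1$ and $0<\eta\le1$, an \emph{$(m,\eta)$-scheme with margin $w$} assigns, measurably, a center $y(\nu)\in\R^d$ and a test to each distribution $\nu$ of full support on $P$. The label distribution and the cost function must not depend on $\nu$. We require, for every nonempty $A\subset P$,
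\begin{equation}\label{eq:scheme}
\depth_w(y(\nu),\nu_A)<\eta\quad\Longrightarrow\quad\gap(\nu_A,\nu)\ge1/m.
\end{equation}

\begin{lemma}\label{lem:local}
Suppose $P$ has an $(m,\eta)$-scheme with margin $w$ whose costs are at most $b>0$ and have mean $\kappa$. Then for $0<\eps\le1/2$, the set $P$ has a one-sided $\eps$-sample with margin $w$ of size
\[
\Delta\,\eta^{-2}\,(1/\eps)^{O(1+m\kappa+b)}.
\]
\end{lemma}
\begin{proof}
Let $\gamma=\eps/6$ and $T=\lceil m\ln(1/\gamma)\rceil\le2m\ln(1/\gamma)$. Start with $\nu_0=\mu$. Given $\nu_j$, use its test to draw a label $\omega$ and an outcome $z$ from $f_\omega(\cdot\mid\nu_j)$. Then set
\[
\nu_{j+1}(p)=\nu_j(p)\,\frac{f_\omega(z\mid p)}{f_\omega(z\mid\nu_j)}.
\]
Independently, choose $J\in\{0,\dots,T-1\}$ with probabilities proportional to $\alpha_j=\frac1m(1-\frac1m)^{T-1-j}$. Note that $\sum_j\alpha_j\le1$. Let $Y=y(\nu_J)$.

Fix a nonempty $A\subset P$ and put $\rho_j=\nu_j(A)$. Then $\rho_{j+1}=\rho_j\,f_\omega(z\mid(\nu_j)_A)/f_\omega(z\mid\nu_j)$. So $\rho_j$ is a martingale, and
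\begin{equation}\label{eq:step}
\E\big[\sqrt{\rho_{j+1}}\mid\nu_j\big]=\sqrt{\rho_j}\,\big(1-\gap((\nu_j)_A,\nu_j)\big).
\end{equation}
Call time $j$ \emph{deep} if $\depth_w(y(\nu_j),(\nu_j)_A)\ge\eta$, and \emph{good} if it is deep and $\rho_j\ge\gamma^2$. Let $g_j$ be the probability that $j$ is good, and let $\Phi_j=\E\sqrt{\rho_j}$.

We split $\Phi_j$ into three parts. The event that $j$ is good contributes at most $g_j$. The event that it is deep but not good contributes at most $\gamma$. By \eqref{eq:scheme}, \eqref{eq:step} and $\gap\ge0$, the event that it is not deep contributes at most $m(\Phi_j-\Phi_{j+1})$. Rearranging gives
\[
\Phi_{j+1}\le\Big(1-\frac1m\Big)\Phi_j+\frac{g_j+\gamma}{m}.
\]
We unroll this recurrence, using $\Phi_0\le1$ and $\sqrt{\rho_T}\ge\rho_T$:
\[
\mu(A)=\E\rho_T\le\Phi_T\le e^{-T/m}+\sum_{j<T}\alpha_j(g_j+\gamma)\le\Pr[J\text{ is good}]+2\gamma.
\]

It remains to convert depth in the posterior into depth in $\mu_A$. The $T$ costs are independent, and by convexity $\E e^{c/b}\le1+(e-1)\kappa/b\le e^{2\kappa/b}$. By Markov's inequality, except with probability $\gamma$ their sum is at most
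\[
2T\kappa+b\ln(1/\gamma)\le(4m\kappa+b)\ln(1/\gamma)=:\Lambda.
\]
In that case $\nu_J(p)\le e^\Lambda\mu(p)$ for all $p$. If $J$ is also good, then for each unit vector $u$ the function $v(p)=\phi_w(\langle u,p-Y\rangle)$ satisfies
\[
\E_{\mu_A}v\ge\sum_{p\in A}\mu(p)v(p)\ge e^{-\Lambda}\sum_{p\in A}\nu_J(p)v(p)\ge e^{-\Lambda}\gamma^2\eta.
\]
Thus $Y$ has depth at least $\delta=\eta\gamma^{2+4m\kappa+b}$ in $\mu_A$ with probability at least $\mu(A)-3\gamma$. Lemma~\ref{lem:round} finishes the proof.
\end{proof}

The geometric weights $\alpha_j$ are what make the size polynomial. With a uniform stopping time the same calculation has error about $m/T$ instead of $e^{-T/m}$, and gives a bound exponential in $1/\eps$.

\section{Constructing One-Sided $\eps$-Samples}
\label{sec:construct}

We now design two schemes. With a margin, a fixed one-bit test is enough. Without one, the test must adapt to the shape of the current posterior.

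\subsection{Dimension-Free Samples with a Margin}

The first test is a noisy version of random hyperplane rounding~\cite{GW95}.

\begin{theorem}\label{thm:margin}
Let $0<\eps\le1/2$ and $0<w\le1$. In every dimension, every finite $P\subset B$ has a one-sided $\eps$-sample with margin $w$ of size $(1/\eps)^{O(1/w^2)}$.
\end{theorem}
\begin{proof}
Let $y=y(\nu)$ be the mean of $\nu$, and let $y_A$ be the mean of $\nu_A$. Suppose $|y_A-y|\le w/2$. For a unit vector $u$, the function $s(p)=\langle u,p-y\rangle+w$ is at most $3$ on $P$ and has mean at least $w/2$ under $\nu_A$. Also $\phi_w(\langle u,p-y\rangle)=\min\{1,s(p)_+/w\}\ge s(p)/3$. So $y$ has depth at least $\eta=w/6$ in $\nu_A$. It is therefore enough to bound the gap when $|y_A-y|>w/2$.

Lift $p$ to the unit vector $\tilde p=(p,\sqrt{1-|p|^2})$. The label is a standard Gaussian $g\in\R^{d+1}$. The outcome is a bit that equals $1$ with probability $\frac12+\frac14\sgn\langle g,\tilde p\rangle$, so each label has cost $\ln3$.

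Let $X(g)$ be the probability of outcome $1$ under $\nu_A$ minus its probability under $\nu$. Let $u$ be the unit vector in the direction $(y_A-y,0)$. Since $\E[g\sgn\langle g,\tilde p\rangle]=\sqrt{2/\pi}\,\tilde p$, the Cauchy--Schwarz inequality gives
\[
\sqrt{\E X^2}\ge\E[\langle g,u\rangle X(g)]=\tfrac14\sqrt{2/\pi}\,|y_A-y|\ge w/\sqrt{32\pi}.
\]
Squared Hellinger distance is at least half the square of total variation distance, so $\gap(\nu_A,\nu)\ge\frac12\E X^2\ge w^2/(64\pi)$. Apply Lemma~\ref{lem:local} with $m=64\pi/w^2$ and $\kappa=b=\ln3$.
\end{proof}

Each point of this sample is a weighted mean of $P$, computed with $O(w^{-2}\ln(1/\eps))$ random hyperplanes.

\subsection{A Norm Adapted to the Data}

Without a margin, the test must notice a missing halfspace however close its boundary is to the data. We will observe a rescaled copy of the hidden point through noise with density proportional to $e^{-\|z\|}$. This is the $K$-norm mechanism of Hardt and Talwar~\cite{HT10} from differential privacy. We need a norm in which all the data is short, and whose noise is small in \emph{every} direction compared with the data.

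Let $D=d+1$ and $\hat p=(p,1)\in\R^D$. The next lemma is an analogue of the radial isotropic position of Barthe~\cite{Bar98} and Forster~\cite{For02}, with ellipsoids replaced by arbitrary symmetric convex bodies. Its variational proof is similar to that for the logarithmic Minkowski problem~\cite{BLYZ13}.

\begin{lemma}\label{lem:norm}
Let $\nu$ have full support on $P$. There are a subspace $V\subset\R^D$, a norm $\|\cdot\|$ on $V$, and weights $a(p)\ge0$, not all zero, with the following properties.
\begin{itemize}
\item[(i)] Each vector $\xi(p)=a(p)\hat p$ lies in $V$ and has $\|\xi(p)\|\le1$.
\item[(ii)] If $W\in V$ has density proportional to $e^{-\|z\|}$, then $\E|\psi(W)|\le D\,\E_\nu|\psi(\xi)|$ for every linear function $\psi$ on $\R^D$.
\end{itemize}
\end{lemma}
\begin{proof}
For a subspace $V$ let $P_V=\{p\in P:\hat p\in V\}$. Among the nonzero subspaces that maximize $\nu(P_V)/\dim V$, choose one of least dimension $k$. Then $V$ is spanned by the lifts of $P_V$, and comparison with $\R^D$ gives $\nu(P_V)\ge k/D$. Let $\pi$ be $\nu$ conditioned on $P_V$.

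For $S\subset P_V$, let $\rank S$ be the dimension of the span of its lifts. There is a $c_1>0$ such that
\begin{equation}\label{eq:rank}
\rank S-k\,\pi(S)\ge c_1\qquad\text{for all }\emptyset\ne S\subsetneq P_V.
\end{equation}
Indeed, the left side is positive when $\rank S=k$ because $\pi(S)<1$. It is positive when $\rank S<k$ by the choice of $V$, and there are finitely many sets $S$.

For $t:P_V\to\R$, define
\[
C_t=\conv\{\pm e^{-t(p)}\hat p:p\in P_V\},\qquad F(t)=\ln\vol_k(C_t)+k\,\E_\pi t.
\]
The function $F$ is continuous and is unchanged when a constant is added to $t$. We claim that it attains its minimum. Normalize so that $\min t=0$, and let $S_s=\{p:t(p)\le s\}$. Choose a basis $\hat p_1,\dots,\hat p_k$ of $V$ greedily, in order of increasing $t$. Exactly $\rank S_s$ of the $p_i$ lie in $S_s$. The body $C_t$ contains the cross-polytope on the vectors $\pm e^{-t(p_i)}\hat p_i$. So $\vol_k(C_t)\ge c_2\exp(-\sum_it(p_i))$ for some $c_2>0$ independent of $t$. By \eqref{eq:rank},
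\[
F(t)-\ln c_2\ge k\,\E_\pi t-\sum_it(p_i)=\int_0^{\max t}\big(\rank S_s-k\,\pi(S_s)\big)\,ds\ge c_1\max t.
\]
The normalized sublevel sets of $F$ are therefore compact, which proves the claim.

Fix a minimizer $t$, and let $\|\cdot\|$ have unit ball $C_t$. Put $a=e^{-t}$ on $P_V$ and $a=0$ elsewhere. This gives (i).

For (ii), take $s>0$ and let $t'(p)=t(p)+\ln(1+s|\psi(\xi(p))|)$. Then $C_{t'}$ lies in the unit ball of the norm $\|z\|+s|\psi(z)|$. For any norm $\|\cdot\|'$ on $V$, the integral $\int_Ve^{-\|z\|'}dz$ is $k!$ times the volume of its unit ball. Hence $\vol_k(C_{t'})/\vol_k(C_t)\le\E e^{-s|\psi(W)|}$, and
\[
0\le F(t')-F(t)\le\ln\E e^{-s|\psi(W)|}+k\,\E_\pi\ln\big(1+s|\psi(\xi)|\big).
\]
Dividing by $s$ and letting $s\to0$ gives
\[
\E|\psi(W)|\le k\,\E_\pi|\psi(\xi)|=\frac{k}{\nu(P_V)}\,\E_\nu|\psi(\xi)|\le D\,\E_\nu|\psi(\xi)|.\qedhere
\]
\end{proof}

There are finitely many candidates for $V$, and $F$ is jointly continuous in $t$ and $\nu$. Breaking ties lexicographically thus makes these choices measurable in $\nu$.

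\subsection{Samples without a Margin}

\begin{lemma}\label{lem:scheme}
Every finite $P\subset\R^d$ has a $(256D,\,1/(256D))$-scheme with margin $0$ whose costs are $O(D\log D)$ and have mean $O(\log^2D)$.
\end{lemma}
\begin{proof}
Let $\eta=1/(256D)$ and $\lambda=2D\log_2(1/\eta)$. Let $H=\{\frac18,\frac14,\frac12,\dots\}$ consist of the powers of two in $[\frac18,3D]$. Their sum $\Sigma$ lies between $D$ and $6D$.

Given $\nu$, take $a$, $\xi$ and $W$ from Lemma~\ref{lem:norm}. The center is $y=\E_\nu[a(p)p]/\E_\nu a$. The test draws a label $h\in H$ with probability $h/\Sigma$ and outputs
\[
Z=\frac{\lambda}{h}\,\xi(p)+W.
\]
By (i) and the triangle inequality, label $h$ has cost $2\lambda/h$. This is at most $16\lambda=O(D\log D)$, and its mean is $2\lambda|H|/\Sigma=O(\log^2D)$.

To verify \eqref{eq:scheme}, suppose $\nu_A\{p:\langle u,p-y\rangle\ge0\}<\eta$ for some $u$. Choose $s_0>0$ so small that, on $P$, the inequality $\langle u,p-y\rangle<0$ implies $\langle u,p-y\rangle+s_0<0$. Let $\psi$ be the linear function on $\R^D$ with $\psi(x,1)=\langle u,x-y\rangle+s_0$. Then $\E_\nu\psi(\xi)=s_0\E_\nu a>0$. Rescale $\psi$ by a positive factor so that $\E_\nu|\psi(\xi)|=1$. We now have
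\begin{equation}\label{eq:psi}
\E_\nu\psi(\xi)_+\ge\tfrac12\qquad\text{and}\qquad\nu_A\{\psi(\xi)>0\}<\eta.
\end{equation}

The noise $R=\psi(W)$ is symmetric and has a density, and $\E|R|\le D$ by (ii). We need two consequences. First, $W$ is log-concave, so $G(s)=\Pr[R\ge s]$ is log-concave~\cite{Pre73}. Since $G(0)=\frac12$, and $G(2D)\le\frac14$ by Markov's inequality, we get $G(2Dr)\le2^{-r}$ for $r\ge1$. In particular $G(\lambda)\le\eta$.

Second, translating $W$ by $\pm\xi(p)$ changes its density by a factor of at most $e$. So $G(|\psi(\xi(p))|)\ge G(0)/e$, and hence $|\psi(\xi(p))|\le e\,\E|R|<3D$ for all $p$.

Let $q_h=\nu\{\psi(\xi)\ge h\}$. The intervals $[h,2h]$ for $h\in H$ cover $[\frac18,3D]$. Therefore $\E_\nu\psi(\xi)_+\le\frac18+\sum_hhq_h$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:scales}
\sum_{h\in H}hq_h\ge\tfrac38.
\end{equation}

Fix a label $h$ and consider the event $\psi(Z)\ge\lambda$. If $\psi(\xi(p))\ge h$, it has probability at least $1/2$. If $\psi(\xi(p))\le0$, it has probability at most $G(\lambda)\le\eta$. Its probability is thus some $\alpha\ge q_h/2$ under $\nu$, and by \eqref{eq:psi} some $\beta\le2\eta$ under $\nu_A$. Restricting the Hellinger integral to this event shows that the squared Hellinger distance for label $h$ is at least
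\[
\tfrac12(\sqrt\alpha-\sqrt\beta)^2\ge\frac\alpha4-\frac\beta2\ge\frac{q_h}8-\eta.
\]
Averaging over $h$ and using \eqref{eq:scales},
\[
\gap(\nu_A,\nu)\ge\frac1{8\Sigma}\sum_hhq_h-\eta\ge\frac1{128D}-\frac1{256D}=\frac1{256D}.\qedhere
\]
\end{proof}

Substituting this scheme into Lemma~\ref{lem:local} gives our main result.

\begin{theorem}\label{thm:exact}
Let $0<\eps\le1/2$. For every finite $P\subset\R^d$ there is a multiset $Q\subset\R^d$ of size $(1/\eps)^{O(d\log^2(2d))}$ such that $Q(K)\ge P(K)-\eps$ for every convex set $K$.
\end{theorem}

Two examples indicate why the test mixes several noise levels. For points spread over a sphere, a halfspace through the center has constant mass, but it takes about $d$ bits to notice its absence. For $d+1$ clusters at the vertices of a simplex, such a halfspace may have mass only $1/(d+1)$, but about $\log d$ bits reveal it. Inequality \eqref{eq:scales} covers both, and pairs small mass with a cheap test.

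We can now answer the scenarios of the introduction in the language of~\cite{PZ15}.

\begin{corollary}\label{cor:hit}
Let $0<\tau<\eps<1$ and $\gamma=\eps-\tau$. Every finite $P\subset\R^d$ has a single weak $(\eps,\tau)$-hitting set of size $(2/\gamma)^{O(d\log^2(2d))}$ for all smoothed convex ranges. If $P$ lies in a ball of radius $\ell$, it has one of size $(2/\gamma)^{O(1+(\varsigma\ell/\gamma)^2)}$ for all $\varsigma$-bounded smoothed convex ranges.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:exact} with error $\gamma/2$, and then Lemma~\ref{lem:link}. For the second, rescale $P$ into $B$, which multiplies slopes by $\ell$. Apply Theorem~\ref{thm:margin} with error $\gamma/2$ and margin $\min\{1,\gamma/(2\varsigma\ell)\}$, and then Lemma~\ref{lem:link}.
\end{proof}

\subsection{A Sharper Bound for Constant $\eps$}

For constant $\eps$ the logarithms can be removed by sample compression~\cite{LW86}. We use two standard facts from~\cite{Mat02b}. Every finite multiset in $\R^d$ has a \emph{centerpoint}, which is a point of Tukey depth at least $1/(d+1)$. Also, if finitely many compact convex sets in $\R^d$ intersect, then the lexicographic minimum of their intersection is that of some $d$ or fewer of them.

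\begin{theorem}\label{thm:const}
For $0<\eps\le1/2$, every finite $P\subset\R^d$ has a one-sided $\eps$-sample with margin $0$ of size $\exp(O(d\,\eps^{-2}\ln(1/\eps)))$.
\end{theorem}
\begin{proof}
Let $r=\lceil Cd\eps^{-2}\ln(1/\eps)\rceil$ for a large constant $C$. Put $\gamma=\eps/4$ and $\delta=\gamma2^{-r}/(d+1)$. For nonempty $A\subset P$, the set $G_A=\{y:\depth_0(y,\mu_A)\ge\delta\}$ is nonempty, compact and convex. By Lemma~\ref{lem:round} and the minimax theorem, it suffices to show that for any random nonempty $A\subset P$,
\[
\alpha:=\max_y\Pr[y\in G_A]\ge\E\mu(A)-\eps/2.
\]

Draw independent copies $A_1,\dots,A_r$, and let $X$ be the largest number of the sets $G_{A_i}$ that share a point. The $A_i$ divide $P$ into at most $2^r$ classes by membership. Classes of measure below $\gamma2^{-r}$ have total measure at most $\gamma$. So some class of measure at least $\gamma2^{-r}$ lies in at least $\sum_i\mu(A_i)-\gamma r$ of the $A_i$. Its centerpoint lies in each corresponding $G_{A_i}$. Thus $\E X\ge r(\E\mu(A)-\gamma)$.

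For an index set $I$ with $1\le|I|\le d$, let $y_I$ be the lexicographic minimum of $\bigcap_{i\in I}G_{A_i}$, or the origin if this intersection is empty. Let $X_I$ count the $i\notin I$ with $y_I\in G_{A_i}$. Then $X\le d+\max_IX_I$. Given $(A_i)_{i\in I}$, the count $X_I$ is binomial with at most $r$ trials and success probability at most $\alpha$. There are at most $(er/d)^d$ index sets, so Hoeffding's maximal inequality gives
\[
\E X\le d+\alpha r+\sqrt{(rd/2)\ln(er/d)}\le(\alpha+\eps/4)\,r
\]
for large enough $C$. Comparing the two bounds on $\E X$ proves the claim.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We start with a simple bound for $\eps\le1/4$ and $w<1$. Place a fraction of $P$ in the range $(\eps,2\eps]$ at a unit vector $u$, and the rest at $-u$. At least one point of $Q$, but at most a $3\eps$ fraction of $Q$, must be within $w$ of $u$. So
\begin{equation}\label{eq:trivial}
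N(\eps,w,d)\ge1/(3\eps).
\end{equation}

Both of the main bounds separate the points of $Q$ by their distance from the origin, in the spirit of~\cite{Mat02a}. If $Q$ is small, its far points can be cut off at little cost in mass. The near points are then too concentrated to account for a random halfspace.

\begin{theorem}\label{thm:lbsphere}
If $\eps\le10^{-6}$ and $0\le w\le\eps/\sqrt d$, then $N(\eps,w,d)\ge(1/\eps)^{d/10}$.
\end{theorem}
\begin{proof}
For $d\le8$ this follows from \eqref{eq:trivial}, so assume $d\ge9$. Write $N=N(\eps,w,d)$, and let $\sigma$ be the uniform distribution on the unit sphere.

Take finite subsets of the sphere whose distributions converge weakly to $\sigma$, each with a sample of size at most $N$. Projecting a sample onto $B$ keeps it valid. So a subsequence of the samples has constant size and converges to a multiset $Q$. Apply their guarantee to $K+sB$, pass to the limit, and let $s\to0$. This gives $Q(K+wB)\ge\sigma(K)-\eps$ for every compact convex $K$.

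Let $\beta=200\eps$ and $F(t)=\sigma\{x_1\ge t\}$. We use the standard cap estimate $F(t)\le(1-t^2)^{(d-1)/2}$ for $0\le t\le1$. Suppose, for contradiction, that $N(4\beta)^{(d-1)/2}\le\eps$. Let $K_0$ be the intersection of $B$ with the halfspaces $\{x:\langle q/|q|,x\rangle\le1-2\beta\}$, over all $q\in Q$ with $|q|>1-\beta$. Then $\sigma(K_0)\ge1-\eps$, and all these $q$ are farther than $w$ from $K_0$.

Fix $t\ge1/(2\sqrt d)$, so that $w\le\beta t/2$. For a unit vector $u$, apply the guarantee to $K_0\cap\{\langle u,x\rangle\ge t\}$. At least an $F(t)-2\eps$ fraction of $Q$ has $|q|\le1-\beta$ and $\langle u,q\rangle\ge t-w$. Averaging over $u$ gives
\begin{equation}\label{eq:shrink}
F(t)-2\eps\le F\Big(\frac{t-w}{1-\beta}\Big)\le F\big((1+\beta/2)t\big).
\end{equation}

Under $\sigma$ we have $\E x_1^2=1/d$ and $\E x_1^4\le3/d^2$. By the Paley--Zygmund and Markov inequalities and symmetry, $x_1$ lies in $[1/(2\sqrt d),4/\sqrt d]$ with probability at least $\frac12(\frac3{16}-\frac1{16})=\frac1{16}$. At most $6/\beta$ intervals $[t,(1+\beta/2)t]$ with $t\ge1/(2\sqrt d)$ cover this range. One of them has probability at least $\beta/96>2\eps$, contradicting \eqref{eq:shrink}.

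Hence $N>\eps(800\eps)^{-(d-1)/2}\ge\eps^{-(d-5)/4}\ge\eps^{-d/10}$.
\end{proof}

\begin{theorem}\label{thm:lbcube}
If $\eps\le e^{-4}$ and $0<w\le10^{-3}$, then $\ln N(\eps,w,d)=\Omega(\min\{d,\ \ln(1/\eps)/w^2\})$.
\end{theorem}
\begin{proof}
Let $k_0=\lfloor\frac14\ln(1/\eps)\rfloor$, $n=\min\{d,\lfloor k_0/(32w^2)\rfloor\}$ and $k=\lceil32w^2n\rceil$. Then $1\le k\le\min\{k_0,n\}$, so $\eps\le e^{-4k}$. Also $t=\sqrt{k/(8n)}$ satisfies $t\ge2w$. Let $P=\{\pm1/\sqrt n\}^n$, placed in the first $n$ coordinates. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\mu\{p:\langle q,p\rangle\ge s\}\le\exp\big(-ns^2/(2|q|^2)\big)\qquad\text{for }q\ne0,\ s>0.
\end{equation}

For $u\in P$ and random $p\in P$, the product $\langle u,p\rangle$ is an average of $n$ independent signs. Split them into $k$ blocks, each of size at least $n/(2k)$. By the Paley--Zygmund inequality, a block of size $j$ has sum at least $\sqrt j/2$ with probability at least $3/32$. Hence $\mu\{\langle u,p\rangle\ge t\}\ge(3/32)^k$.

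Suppose a sample $Q$ has size at most $\exp(n/2048-4k)$. Let $K_0$ be the intersection of the halfspaces $\{\langle q/|q|,x\rangle\le1/32\}$ over all $q\in Q$ with $|q|>1/16$. These $q$ are farther than $w$ from $K_0$, and $P(K_0)\ge1-e^{-4k}$ by \eqref{eq:hoeff}.

Again by \eqref{eq:hoeff}, each $q$ with $|q|\le1/16$ has $\langle u,q\rangle\ge t/2$ for at most an $e^{-4k}$ fraction of $u\in P$. So for some $u\in P$, the set $K=K_0\cap\{\langle u,x\rangle\ge t\}$ satisfies
\[
Q(K+wB)\le e^{-4k}<(3/32)^k-2e^{-4k}\le P(K)-\eps,
\]
a contradiction. Thus $\ln N(\eps,w,d)\ge n/2048-4k\ge n/4096-4$. Together with \eqref{eq:trivial}, this is $\Omega(n)$.
\end{proof}

These two theorems show that the exponent in Theorem~\ref{thm:margin} has the right order in high dimension, and that $N(\eps,0,d)=2^{\Theta(d)}$ for each fixed $\eps\le10^{-6}$. They also cover the intermediate dimensions.

\begin{corollary}\label{cor:all}
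Let $\eps\le10^{-6}$, $0<w\le10^{-3}$ and $d\ge1$. Put $L=\ln(1/\eps)$ and
\[
\Psi=\min\big\{L/w^2,\ \ dL,\ \ L+d\ln(1/w)\big\}.
\]
Then $\Omega(\Psi/\log(2d))\le\ln N(\eps,w,d)\le O(\Psi\log^2(2d))$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:margin} and~\ref{thm:exact} give the upper bound for the first two terms. For the third, cover $B$ by $M\le(3/w)^d$ balls of radius $w$, and move each point of $P$ to the center of a ball that contains it. Round the mass at each center down to a multiple of $1/\lceil M/\eps\rceil$, and place the remainder anywhere. This is a sample of size $\lceil M/\eps\rceil$.

For the lower bound, \eqref{eq:trivial} lets us ignore the summand $L$ in the third term. If $w\sqrt d>10^{-6}$, then $\ln(1/w)=O(\log(2d))$ and Theorem~\ref{thm:lbcube} suffices. Otherwise apply Theorem~\ref{thm:lbsphere} with error $\max\{\eps,w\sqrt d\}$ to get
\[
\ln N(\eps,w,d)\ge\tfrac d{10}\min\big\{L,\ \ln(1/(w\sqrt d))\big\}.
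\]
In this case $\ln(1/w)\le(1+\ln\sqrt d)\ln(1/(w\sqrt d))$, which completes the proof.
\end{proof}

We do not know whether the factor $\log^2(2d)$ in Theorem~\ref{thm:exact} can be removed for all $\eps$.

\end{document}
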